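# Minimum integrated variance estimation under network interference with correlated priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatments spill over a network, the average direct effect has many unbiased estimators. Sussman and Airoldi (2017) chose among the linear ones by minimizing the variance integrated over a prior. They solved this problem in closed form for priors that are uncorrelated across units. We extend their theorem to correlated priors and to nonlinear competitors. For a prior with an arbitrary shared component, we give a closed-form, exactly unbiased estimator that is optimal up to an explicit remainder, and we show that this remainder is sharp for priors of a given rank. For hierarchical priors and Bernoulli trials, we determine the worst-case cost of the correlation: on networks with $n$ units and maximum degree $\Delta$, it has order $\Delta^{5/2}/(n^2\sqrt{\log\Delta})$ when $n^{\delta}\le\Delta\le\sqrt n/\log n$. The optimal variance for uncorrelated priors therefore survives, to first order and on all such networks, if and only if $\Delta=o(n^{2/5}(\log n)^{1/5})$. On regular networks the threshold is $n^{2/3}$, up to one logarithmic factor.

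**Keywords**: causal inference, network interference, unbiased estimation, minimum integrated variance, Godambe–Joshi bound, hierarchical priors

## 1 Introduction

In an experiment on a network, a unit's outcome may respond both to its own treatment and to the treatments of its neighbors. Even after the form of this response is restricted, unbiasedness rarely singles out one estimator of the direct effect. Sussman and Airoldi (2017) proposed to use the minimum integrated variance linear unbiased estimator (MIV LUE) for a prior on the potential outcomes. Their Theorem 6.2 identifies it, for priors uncorrelated across units, as a weighted average of Horvitz–Thompson estimators.

An uncorrelated prior says that the outcome of one unit carries no information about another. The estimator that usually did best in their simulations came from a strongly correlated prior. Outside a highly symmetric case, such estimators were available only through a computation over every allocation in the design, with no formula for their variance.

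This leaves three questions. (i) Can a nonlinear unbiased estimator do better? (ii) Is there an explicit estimator that remains nearly optimal under arbitrary correlation? (iii) On which networks can the part of the outcomes that units share be removed at negligible cost?

We answer the first question for priors independent across units, and the second with a finite-sample bound that contains the original theorem as the case of zero remainder. For the third we find a sharp threshold on the degree. It lies strictly above the threshold obtained by counting the shared parameters.

Section 2 reviews related work and fixes notation. Section 3 describes the priors and designs. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Background

Inverse probability weighting under exposure models is due to Aronow and Samii (2017). Kung and Sussman (2022) extended the integrated variance approach to additive exposure models, with weights that depend only on a unit's own exposure. Karwa and Airoldi (2023) studied admissibility. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study minimax risks over classes of potential outcomes, a different criterion from ours.

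In survey sampling, Godambe and Joshi (1965) bounded the integrated variance of all unbiased estimators under independent priors; see also Aronow and Lopatto (2026). Our Theorem 4.1 adapts their orthogonality argument. Correlated priors were treated by Mukerjee and Sengupta (1989) and Théberge (2022). There is no interference in those settings.

Regression adjustment also exploits structure shared between units. Under interference, the closest work is that of Yu, Zhao and Liu (2026). Their cross-fitted estimators are exactly unbiased and are asymptotically equivalent to an oracle under density and stability conditions. Li and Wager (2022) obtain root-$n$ rates on dense random graphs when interference is smooth. Our bounds compare with all unbiased estimators, hold on fixed networks, and need no smoothness.

Our constructions borrow several ideas. The correction in Section 4.2 resembles the second-order U-statistics of Robins et al. (2008). Fixing the total weight in each cell is calibration in the sense of Deville and Särndal (1992). Jagadeesan, Pillai and Volfovsky (2020) pair units of similar degree to build designs, whereas we do so to build estimators.

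### 2.1 Potential outcomes framework

There are $n$ units on a directed network without loops. Unit $i$ has in-neighborhood $\mathcal N_i$, of size $d_i$. The allocation $\mathbf z\in\{0,1\}^n$ is drawn from a known design $p$, and $\mathbb P$ and $\mathbb E$ refer to this draw. The treated degree of unit $i$ is $d_i^{\mathbf z}=\sum_{j\in\mathcal N_i}z_j$, and its exposure is $e_i=(z_i,d_i^{\mathbf z})$. We write $\pi_i(e)=\mathbb P(e_i=e)$.

We use the SANIA model of Sussman and Airoldi,
$$Y_i(\mathbf z)=\alpha_i+\beta_iz_i+\Gamma_i(d_i^{\mathbf z}),\qquad \Gamma_i(0)=0 .$$
The parameters of unit $i$ are $\theta_i=(\alpha_i,\beta_i,\Gamma_i)$, and the estimand is $\bar\beta=n^{-1}\sum_i\beta_i$.

An estimator $T$ is a Borel function of the allocation and the observed outcomes. It is unbiased if $\mathbb ET=\bar\beta$ for every $\theta$. A linear estimator $\sum_iw_i(\mathbf z)Y_i(\mathbf z)$ is unbiased exactly when
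$$\mathbb E[w_iz_i]=1/n,\qquad \mathbb E[w_i\mathbf 1\{d_i^{\mathbf z}=d\}]=0\qquad\text{for all }i,d. \tag{2.1}$$
We assume that such weights exist. Adding weights $v$ with $\mathbb E[v_i\mid e_i]=0$ preserves (2.1).

## 3 Priors and Designs

Let $\mathbb E_*$ denote expectation over both the prior and the design. The integrated variance of an unbiased estimator is $\mathrm{IV}(T)=\mathbb E_*(T-\bar\beta)^2$. Write $V_{\rm lin}$ for its minimum over linear unbiased estimators and $V_{\rm all}$ for its infimum over all unbiased estimators.

### 3.1 Priors

A known prior mean can be subtracted from the outcomes, so we take it to be zero. We write
$$\theta=\varepsilon+\eta ,$$
where $\varepsilon_1,\dots,\varepsilon_n,\eta$ are independent, with mean zero and finite variances. The *idiosyncratic* part $\varepsilon_i$ belongs to unit $i$. The *shared* part $\eta$ may be correlated across units in any way. For linear estimators only the covariances matter.

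Let $Y_i^\varepsilon(e)$ and $\beta_i^\varepsilon$ be the outcome and direct effect generated by $\varepsilon_i$, and let $s_i^2(e)=\operatorname{Var}Y_i^\varepsilon(e)$. Factoring the covariance of $\eta$, write the outcome that $\eta$ generates as $\phi_i(e)^\top u$, where $u\in\mathbb R^r$ has identity covariance. Fix $\sigma$ and $\tau$ with
$$0<s_i^2(e)\le\sigma^2,\qquad |\phi_i(e)|^2\le\tau^2 .$$
When the argument is omitted, $s_i$ and $\phi_i$ are evaluated at $e_i$.

The weights of Sussman and Airoldi's Theorem 6.2 for the prior $\varepsilon$ are
$$w_i^0(a,d)=\frac{C_{i,d}}{C_i}\,\frac{2a-1}{n\,\pi_i(a,d)},\qquad C_{i,d}=\left(\frac{s_i^2(0,d)}{\pi_i(0,d)}+\frac{s_i^2(1,d)}{\pi_i(1,d)}\right)^{-1},$$
where $C_i=\sum_dC_{i,d}$. Both $C_{i,d}$ and the weights are zero if either probability vanishes. When $\eta=0$, these weights have integrated variance
$$V_0=\frac1{n^2}\sum_i\left(\frac1{C_i}-\operatorname{Var}\beta_i^\varepsilon\right),$$
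which is typically of order $1/n$.

### 3.2 Designs

**Definition 3.1.** A design is *read-$k$* if $\mathbf z$ is a function of independent, finitely valued seeds, each exposure $e_i$ depends only on a set $S_i$ of seeds, and no seed lies in more than $k$ of the sets $S_i$.

Every design is read-$n$. A Bernoulli trial is read-$k$ with $k$ equal to one plus the largest out-degree. If blocks are randomized independently, $k$ is the largest number of units that belong to a given block or have a neighbor in it.

## 4 Minimum Integrated Variance Estimation

### 4.1 Independent priors and a lower bound

**Theorem 4.1.** *For every network, design and prior as in Section 3.1, $V_{\rm all}\ge V_0$. In particular, if $\eta=0$, then $w^0$ has minimum integrated variance among all unbiased estimators. Moreover, any linear unbiased estimator with weights $w$ satisfies*
$$\mathrm{IV}(w)=V_0+\sum_i\mathbb E\big[s_i^2(w_i-w_i^0)^2\big]+\mathbb E|b(w)|^2, \tag{4.1}$$
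*where $b(w)=\sum_iw_i\phi_i-\mathbb E\sum_iw_i\phi_i$.*

The proof is in Appendix A. Identity (4.1) describes the problem for correlated priors. The weights must cancel the imbalance $b(w)$ in the shared part while staying close to $w^0$ and remaining unbiased.

### 4.2 General priors

Let $G=\sum_i\mathbb E[\phi_i\phi_i^\top]$, with eigenvalues $\lambda_1,\dots,\lambda_r$. Put $b=b(w^0)$ and $B=n\max_{i,e}|w_i^0(e)|$.

**Theorem 4.2.** *Suppose the design is read-$k$, and let $\rho=\max(k\tau^2,\sigma^2)$. The weights*
$$\widehat w_i=w_i^0-\phi_i^\top(G+\rho I)^{-1}\big(b-\mathbb E[b\mid e_i]\big) \tag{4.2}$$
*are exactly unbiased, and*
$$V_0\le V_{\rm all}\le V_{\rm lin}\le \mathrm{IV}(\widehat w)\le V_0+\frac{90B^2k}{n^2}\sum_{l=1}^r\min(\lambda_l,\rho). \tag{4.3}$$

The proof is in Appendix B. There is no condition on the rank, the leverages or the smallest eigenvalue. When $\eta=0$ the remainder vanishes and $\widehat w=w^0$, which recovers the original theorem for every design.

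The weights (4.2) use only the joint distributions of pairs of exposures. In a Bernoulli trial these are convolutions of binomial distributions. Since we may take $r\le 2n+\sum_id_i$, the estimator can be computed in polynomial time.

**Remark 4.3.** The proof of the upper bound uses only that $w^0$ is unbiased and that $w_i^0$ is a function of $e_i$. Any such weights may replace $w^0$, with $V_0$ replaced by their integrated variance under $\varepsilon$. This also covers $\varepsilon=0$. ∎

The dependence on $k$ in (4.3) cannot be improved, even by changing the design.

**Proposition 4.4.** *Let $k\ge2$, $rk\le n$ and $0\le\lambda_l\le k\tau^2$. There are a network of maximum degree $k-1$ and a Gaussian prior with $s_i^2\equiv\sigma^2$ such that, for every design admitting linear unbiased estimators, $G$ has eigenvalues $\lambda_1,\dots,\lambda_r$ and*
$$V_{\rm all}\ge V_0+\frac{4k}{n^2}\sum_l\lambda_l .$$

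The proof is in Appendix D. Consider a Bernoulli$(1/2)$ trial with $s_i^2\equiv\sigma^2\le k\tau^2$, so that $B=2$. Over networks of maximum degree $k-1$ and shared parts of rank $r\le n/k$, the largest value of $V_{\rm all}-V_0$ lies between $4$ and $360$ times $rk^2\tau^2/n^2$.

**Example 4.5 (Disjoint cliques).** In the same trial, take $n/k$ cliques of size $k\ge2$ and the rank-one shared part $\phi_i(a,d)=\tau(-1)^d$. If $N_c$ units of clique $c$ are treated, then $b=-(2k\tau/n)\sum_c(-1)^{N_c}$. The weights $w^0$ therefore exceed $V_0$ by $4k\tau^2/n$. The weights $\widehat w$ exceed it by at most $360k^2\tau^2/n^2$. ∎

### 4.3 Hierarchical priors

We call the prior *hierarchical* if $\eta$ assigns the same $\alpha$, $\beta$ and $\Gamma(d)$ to all units. The covariance of these common parameters is unrestricted, apart from the bound $\tau^2$. Such priors interpolate between the independent and constant priors of Sussman and Airoldi.

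Let $\Delta\ge2$ bound all in-degrees and out-degrees. The shared part has rank at most $\Delta+2$, so Theorem 4.2 gives a remainder of order $\Delta^3/n^2$ in a Bernoulli trial. This is negligible when $\Delta=o(n^{1/3})$. The true cost is smaller.

**Theorem 4.6.** *Consider a Bernoulli$(q)$ trial, $0<q<1$, and hierarchical priors with $\sigma^2/\kappa\le s_i^2(e)\le\sigma^2$. There are constants $c,C>0$, depending only on $q$ and $\kappa$, such that the following hold for $n\ge C$.*

1. *If $\Delta\le\sqrt n/\log n$, then for every network and every such prior,*
$$V_{\rm lin}\le V_0+\frac{C}{n^2}\left(\tau^2\frac{\Delta^{5/2}}{\sqrt{\log\Delta}}+\sigma^2\Delta^{9/4}\log n\right).$$
2. *If $C\le\Delta\le n^{2/3}$, then for some network and some such prior,*
$$V_{\rm all}\ge V_0+\frac{c\min(\sigma^2,\tau^2)}{n^2}\,\frac{\Delta^{5/2}}{\sqrt{\log\Delta}} .$$
3. *If $\Delta\le cn^{2/3}/\log n$, then for every $\Delta$-regular network and every such prior,*
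$$V_{\rm lin}\le V_0+C\sigma^2\frac{(\Delta\log n)^{3/2}}{n^2}+\frac{C\tau^2}{n^4}.$$
4. *If $\Delta\ge Cn^{2/3}$ and $\Delta+1$ divides $n$, then for some $\Delta$-regular network and some such prior,*
$$V_{\rm all}\ge V_0+c\min(\sigma^2,\tau^2)\,\Delta^{3/2}/n^2 .$$

Parts 1 and 3 are proved in Appendix C, and parts 2 and 4 in Appendix D. For fixed $\sigma,\tau>0$ and $\delta>0$, parts 1 and 2 match up to constants whenever $n^\delta\le\Delta\le\sqrt n/\log n$.

**Corollary 4.7.** *Fix $q,\kappa$ and $\sigma,\tau>0$. The supremum of $V_{\rm all}-V_0$ over these priors and over networks with degrees at most $\Delta_n$ is $o(1/n)$ if and only if*
$$\Delta_n=o\big(n^{2/5}(\log n)^{1/5}\big).$$
*The same is true of $V_{\rm lin}-V_0$.*

*Proof.* Under this condition both terms in part 1 are $o(1/n)$. Otherwise, along a subsequence, $\Delta_n$ exceeds a fixed multiple of $n^{2/5}(\log n)^{1/5}$. The supremum is monotone in the degree bound, so we may apply part 2 at that multiple. ∎

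The rate has a simple source. In a clique with $N$ treated units, $\beta$ is confounded with $\Gamma(N)-\Gamma(N-1)$. A clique of size about $\Delta$ therefore costs about $\Delta^2/n^2$, unless units outside it attain the same treated degrees often enough. Cliques avoid such coincidences when their sizes are about $\sqrt{\Delta\log\Delta}$ apart, and there is room for about $\sqrt{\Delta/\log\Delta}$ of them. Part 1 says that no network is worse than this one.

**Remark 4.8.** The weights built in Appendix C also apply to the constant prior, $\varepsilon=0$, for which only the terms in $\tau^2$ remain. In particular, the MIV LUE for that prior has integrated variance $O(\tau^2n^{-4})$ on every regular network covered by part 3. Sussman and Airoldi's exact solution for constant priors, their Proposition 6.5, requires vertex transitivity. ∎

## 5 Discussion

The value $V_0$ derived for uncorrelated priors is a lower bound for all unbiased estimators, whatever the shared part. Theorems 4.2 and 4.6 determine how far above it the optimum can lie.

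Several limits remain. We do not give an exact formula for the MIV LUE under a correlated prior, and our sharpness statements concern the worst network in a class. The weights in Appendix C serve to bound the optimum, and we do not claim that they can be computed efficiently. A factor of $\log n$ separates the two degree conditions for regular networks. Finally, completely randomized designs enter Theorem 4.2 only through the trivial value $k=n$.

## Appendix A: Optimality Among All Unbiased Estimators

*Proof of Theorem 4.1.* Let $T$ be unbiased with finite integrated variance. Put
$$R=\sum_i\big(w_i^0Y_i^\varepsilon-\beta_i^\varepsilon/n\big),\qquad Q=T-\bar\beta-R .$$
Then $\mathbb E_*R^2=V_0$, and $\mathbb EQ=0$ for all values of $\varepsilon$ and $\eta$. It follows that $\mathbb E_*[RQ]=\sum_i\mathbb E_*[w_i^0Y_i^\varepsilon Q]$. We show that each term is zero.

Fix $i$, and fix $\eta$ and all $\varepsilon_j$ with $j\ne i$. For each allocation, $Q$ depends on $\varepsilon_i$ only through $Y_i^\varepsilon(e_i)$. Hence
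$$\mathbb E[Q\mathbf 1\{e_i=(a,d)\}]=H_{a,d}\big(Y_i^\varepsilon(a,d)\big)$$
for Borel functions $H_{a,d}$. The values $y_d=Y_i^\varepsilon(0,d)$ and $x=\beta_i^\varepsilon$ are free parameters, so
$$\sum_d\big[H_{1,d}(y_d+x)+H_{0,d}(y_d)\big]=0\qquad\text{for all real }x,y_0,\dots,y_{d_i}.$$

Each bracket is therefore constant in $y_d$. Subtracting the bracket at $x=0$ gives
$$H_{1,d}(y+x)-H_{1,d}(y)=H_{1,d}(x)-H_{1,d}(0).$$
Measurable solutions of Cauchy's equation are linear. Thus $H_{1,d}$ is affine with some slope $c_d$, the function $H_{0,d}$ is affine with slope $-c_d$, and $\sum_dc_d=0$. If either exposure $(0,d)$ or $(1,d)$ has probability zero, then $c_d=0$.

Now average over $\varepsilon_i$, which has mean zero and is independent of the fixed variables. The conditional expectation of $w_i^0Y_i^\varepsilon Q$ is
$$\sum_dc_d\big[w_i^0(1,d)s_i^2(1,d)-w_i^0(0,d)s_i^2(0,d)\big]=\frac1{nC_i}\sum_dc_d=0 .$$
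Therefore $\mathrm{IV}(T)=V_0+\mathbb E_*Q^2\ge V_0$.

For a linear estimator, $Q=\sum_i(w_i-w_i^0)Y_i^\varepsilon+b(w)^\top u$. Its second moment gives (4.1). ∎

## Appendix B: General Priors

Write $\mathbb E_i$ for conditional expectation given the seeds in $S_i$, and let $\operatorname{sd}(h)^2=\mathbb E|h-\mathbb Eh|^2$. Matrices carry the Frobenius norm unless stated otherwise. Part (i) of the next lemma is the variance drop inequality of Madiman and Barron (2007).

**Lemma B.1.** *In a read-$k$ design, the following hold for functions with values in a Euclidean space.*

*(i) If $h_i$ depends only on $S_i$, then $\operatorname{sd}(\sum_ih_i)^2\le k\sum_i\operatorname{sd}(h_i)^2$.*

*(ii) If $\mathbb Ey=0$, then $\sum_i\mathbb E|\mathbb E_iy|^2\le k\,\mathbb E|y|^2$.*

*(iii) If $h_{ij}$ depends only on $S_i\cup S_j$, then*
$$\operatorname{sd}\Big(\sum_{i,j}(h_{ij}-\mathbb E_ih_{ij}-\mathbb E_jh_{ij})\Big)^2\le2k^2\sum_{i,j}\mathbb E|h_{ij}|^2 .$$

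*Proof.* Use the orthogonal Hoeffding decomposition $h=\sum_Sh_S$ over sets of seeds. The operator $\mathbb E_i$ keeps exactly the components with $S\subseteq S_i$. A nonempty $S$ lies in at most $k$ of the sets $S_i$. This proves (ii), and Cauchy–Schwarz on each component proves (i).

In (iii), the $S$-component of a summand is $\pm(h_{ij})_S$ or zero. It can be nonzero only if $S\subseteq S_i\cup S_j$ and $S$ lies in both of $S_i,S_j$ or in neither. Fix a seed in $S$. It lies in $S_i$ or in $S_j$. In the first case there are at most $k$ choices of $i$.

Given $i$, the set $S_j$ must contain a specified seed. This is the fixed seed if $S\subseteq S_i$, and the first seed of $S\setminus S_i$ otherwise. So there are at most $k$ choices of $j$. By symmetry at most $2k^2$ pairs contribute to $S$, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 4.2.* The correction $v=\widehat w-w^0$ satisfies $\mathbb E[v_i\mid e_i]=0$, so $\widehat w$ is unbiased. Set
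$$A=(G+\rho I)^{-1},\qquad t=\operatorname{tr}(GA),\qquad \Lambda=B^2k\rho t/n^2 .$$
Since $\rho t\le\sum_l\min(\lambda_l,\rho)$, it suffices by (4.1) to prove
$$\mathbb E|b(\widehat w)|^2\le81\Lambda,\qquad \sigma^2\mathbb E|v|^2\le8\Lambda .$$
We use $k\tau^2\le\rho$, $\rho A\preceq I$ and $\operatorname{tr}(GAGA)\le t$ throughout.

*Step 1: basic estimates.* Let $b_j=w_j^0\phi_j-\mathbb E[w_j^0\phi_j]$, $y_j=Ab_j$ and $y=Ab$. Then
$$|b_j|\le2B\tau/n,\qquad \sum_j\mathbb E[b_jb_j^\top]\preceq B^2G/n^2 .$$
Lemma B.1(i) gives $\mathbb E[bb^\top]\preceq kB^2G/n^2$, and hence
$$\rho^2\mathbb E|y|^2\le\Lambda,\qquad \mathbb E[y^\top Gy]\le\Lambda/\rho. \tag{B.1}$$
Let $U_i=\phi_i\phi_i^\top-\mathbb E[\phi_i\phi_i^\top]$ and $U=\sum_iU_i$. Each $U_i$ has operator norm at most $\tau^2$.

*Step 2: $\operatorname{sd}(Uy)\le7\sqrt\Lambda$.* With $h_{ij}=U_iy_j$, write
$$Uy=\sum_iU_i\mathbb E_iy+\sum_j(\mathbb E_jU)y_j+\sum_{i,j}(h_{ij}-\mathbb E_ih_{ij}-\mathbb E_jh_{ij}).$$

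By parts (i) and (ii) of the lemma, the first sum has variance at most $k^2\tau^4\mathbb E|y|^2\le\Lambda$.

For the second sum, $|A^{1/2}b_j|^2\le4B^2\tau^2/(n^2\rho)$, and part (i) gives $\mathbb E|UA^{1/2}|^2\le k\tau^2t$. By parts (i) and (ii), its variance is at most
$$k\cdot\frac{4B^2\tau^2}{n^2\rho}\cdot k\cdot k\tau^2t\le4\Lambda .$$

For the third sum, put $W=\sum_jb_jb_j^\top$. We have $U_i^2\preceq2\tau^2(\phi_i\phi_i^\top+\mathbb E[\phi_i\phi_i^\top])$, so
$$\sum_{i,j}|h_{ij}|^2\le2\tau^2\big[2\operatorname{tr}(AGAW)+\operatorname{tr}(AUAW)\big].$$
The first trace has mean at most $B^2t/n^2$. To bound the second, part (i) gives
$$\operatorname{sd}(A^{1/2}UA^{1/2})^2\le k\sum_i\mathbb E|A^{1/2}\phi_i|^4\le t,$$
$$\operatorname{sd}(A^{1/2}WA^{1/2})^2\le k\sum_j\mathbb E|A^{1/2}b_j|^4\le4B^4t/n^4 .$$
Since $\mathbb EU=0$, Cauchy–Schwarz bounds the mean of the second trace by $2B^2t/n^2$. Thus $\sum_{i,j}\mathbb E|h_{ij}|^2\le8\tau^2B^2t/n^2$. By part (iii), the third sum has variance at most $16\Lambda$.

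The three standard deviations add to at most $7\sqrt\Lambda$.

*Step 3: the shared error.* Since $I-GA=\rho A$,
$$b(\widehat w)=\rho y-Uy+\sum_i\phi_i\phi_i^\top\mathbb E[y\mid e_i].$$
By Jensen's inequality and parts (i) and (ii), the last sum has variance at most $k^2\tau^4\mathbb E|y|^2\le\Lambda$. The left side has mean zero, so its $L^2$ norm is at most $(1+7+1)\sqrt\Lambda$.

*Step 4: the size of the correction.* Conditional centering decreases second moments. Therefore, by (B.1) and Step 2,
$$\mathbb E|v|^2\le\sum_i\mathbb E(\phi_i^\top y)^2=\mathbb E[y^\top Gy]+\mathbb E[y^\top Uy]\le\frac\Lambda\rho+\operatorname{sd}(y)\operatorname{sd}(Uy)\le\frac{8\Lambda}\rho .$$
Finally, $\sigma^2\le\rho$. ∎

## Appendix C: Upper Bounds for Hierarchical Priors

Here $k=\Delta+1$, $q_1=q$, $q_0=1-q$ and $q_*=\min(q_0,q_1)$. Constants $c,C$ depend only on $q$ and $\kappa$, and $n$ is large.

### C.1 Calibrating one exposure cell

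The next lemma changes the total weight in a well-populated cell by a prescribed random amount, without biasing any unit.

**Lemma C.1.** *Fix an exposure $e$ and a set $I$ of units. For $i\in I$, let $J_i=\mathbf 1\{e_i=e\}$ and $p_i=\mathbb EJ_i$. Suppose that $p_i\ge q_*n^{-2}$ for all $i\in I$ and that $\mu=\sum_{i\in I}p_i\ge64k\log n$.*

*For every function $\zeta(\mathbf z)$ with mean zero, there are weights $(v_i)_{i\in I}$ that vanish when $J_i=0$ and satisfy*
$$\mathbb Ev_i=0,\qquad \mathbb E|v|^2\le\frac{6\,\mathbb E\zeta^2}{\mu},\qquad \mathbb E\Big(\sum_iv_i-\zeta\Big)^2\le2n^{-8}\|\zeta\|_\infty^2 .$$

*Proof.* Let $N=\sum_iJ_i$ and $\mathcal G=\{N\ge\mu/2\}$. Finner's (1992) inequality states that $\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^k)^{1/k}$ for nonnegative $g_i$ depending only on $S_i$. It gives $\mathbb E2^{-N/k}\le e^{-\mu/(2k)}$. By Markov's inequality,
$$\mathbb P(\mathcal G^c)\le e^{-\mu/(8k)}\le n^{-8}.$$
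This is the read-$k$ tail bound of Gavinsky et al. (2015).

Put $\zeta'=(\zeta-\mathbb E[\zeta\mid\mathcal G])\mathbf 1_{\mathcal G}$. Then $\mathbb E\zeta'=0$, $\mathbb E\zeta'^2\le\mathbb E\zeta^2$ and $\mathbb E(\zeta'-\zeta)^2\le2n^{-8}\|\zeta\|_\infty^2$. Ratios by $N$ below are set to zero outside $\mathcal G$.

For $x\in\mathbb R^I$, let $\bar x=\sum_iJ_ix_i/N$. Define a symmetric matrix $\mathcal L$ by
$$(\mathcal Lx)_i=\mathbb E[\mathbf 1_{\mathcal G}J_i(x_i-\bar x)].$$
It annihilates constants. If $\sum_ip_ix_i=0$, Lemma B.1(i) gives $\mathbb E(\sum_iJ_ix_i)^2\le k\sum_ip_ix_i^2$. Hence
$$x^\top\mathcal Lx\ge\sum_i(p_i-n^{-8})x_i^2-\frac{2k}\mu\sum_ip_ix_i^2\ge\frac12\sum_ip_ix_i^2 .$$
So the kernel of $\mathcal L$ consists of the constants.

The numbers $f_i=\mathbb E[J_i\zeta'/N]$ sum to zero. We may therefore solve $\mathcal Lx=f$ with $\sum_ip_ix_i=0$. Set
$$v_i=\mathbf 1_{\mathcal G}J_i\big(\zeta'/N-x_i+\bar x\big).$$
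Then $\mathbb Ev_i=0$, $\sum_iv_i=\zeta'$ and $\mathbb E|v|^2=\mathbb E[\zeta'^2/N]+x^\top\mathcal Lx$. Two applications of Cauchy–Schwarz give
$$x^\top\mathcal Lx=f^\top x\le2\sum_if_i^2/p_i\le2\,\mathbb E[\zeta'^2/N].$$
Since $N\ge\mu/2$ on $\mathcal G$, the bound on $\mathbb E|v|^2$ follows. ∎

### C.2 Proof of Theorem 4.6, part 1

The shared features are common to all units: $\phi_i(a,d)=\phi(a,d)=\phi(0,d)+a\phi_\beta$.

Let $\pi_{i,d}=\mathbb P(d_i^{\mathbf z}=d)$ and $\omega_{i,d}=C_{i,d}/C_i$. Since $\pi_i(a,d)=q_a\pi_{i,d}$, we have $\kappa^{-1}\le\omega_{i,d}/\pi_{i,d}\le\kappa$ and $|w_i^0|\le C/n$.

We split the units into three groups and give each group unbiased preliminary weights $w^1$. We then calibrate.

*Step 1: units in large strata.* Define
$$I_d=\{i:\pi_{i,d}\ge n^{-2}\},\qquad \mu_d=\sum_{i\in I_d}\pi_{i,d},\qquad L=64k\log n/q_* .$$
Call $d$ *large* if $\mu_d\ge L$, and let $M=\sum_{d\text{ large}}\mu_d$. There are at most $k$ values of $d$, so
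$$n-M\le kL+1\le C\Delta^2\log n. \tag{C.1}$$
In particular $M\ge n/2$.

Let $\mathcal D_i$ be the set of large $d$ with $i\in I_d$, and let $t_i=\sum_{d\notin\mathcal D_i}\omega_{i,d}$. Then $\sum_it_i\le\kappa(n-M)$. The first group consists of the units with $t_i\le1/2$. For these, put
$$w_i^1=w_i^0\,\mathbf 1\{d_i^{\mathbf z}\in\mathcal D_i\}/(1-t_i).$$
These weights satisfy (2.1), together with $|w_i^1|\le C/n$ and $\mathbb E(w_i^1-w_i^0)^2\le Ct_i/n^2$. By (C.1), at most $C\Delta^2\log n$ units remain.

*Step 2: bands of similar degree.* Partition the possible in-degrees into *bands*. The first two are $\{0\}$ and $\{1\}$. Each later band consists of the integers in $[D,D+c_0\sqrt{D\log D}]$, where $D$ is the first integer not yet covered. The constant $c_0\le1$ is chosen below. Summing over dyadic ranges of $D$ shows that there are at most $C\sqrt{\Delta/\log\Delta}$ bands.

Consider a band with least element $D$. Call two distinct units with degrees in this band *compatible* if neither is a neighbor of the other and $|\mathcal N_i\cap\mathcal N_j|\le D/4$. Since $\sum_j|\mathcal N_i\cap\mathcal N_j|\le2D\Delta$, each unit is incompatible with at most $10\Delta$ others.

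Let $P_{ij}=\mathbb P(d_i^{\mathbf z}=d_j^{\mathbf z})$. We claim that, for pairwise compatible $i,j,l$,
$$P_{ij}\ge c(D+1)^{-3/4},\qquad \mathbb P(d_i^{\mathbf z}=d_j^{\mathbf z}=d_l^{\mathbf z})\le C(D+1)^{-1/2}P_{ij}. \tag{C.2}$$

For the first bound, $P_{ij}$ is the probability that independent $\mathrm{Bin}(m_1,q)$ and $\mathrm{Bin}(m_2,q)$ variables agree. Here $m_1=|\mathcal N_i\setminus\mathcal N_j|$ and $m_2=|\mathcal N_j\setminus\mathcal N_i|$ lie in $[3D/4,2D]$. For bounded $D$, the probability that both variables vanish gives the claim.

For large $D$, we have $|m_1-m_2|\le c_0\sqrt{D\log D}$. By Chebyshev's inequality, the first variable is within $\sqrt D$ of $qm_1$ with probability at least $1/2$. By Stirling's formula, each such value $x$ has probability at least
$$cD^{-1/2}\exp\{-C(x-qm_2)^2/D\}\ge c'D^{-1/2-2Cc_0^2}$$
under the second distribution. Choose $c_0$ so that $2Cc_0^2\le1/4$.

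For the second bound, $\mathcal N_l$ has at least $D/2$ elements outside $\mathcal N_i\cup\mathcal N_j$. Condition on all other treatments, and use that the largest atom of $\mathrm{Bin}(m,q)$ is at most $C(m+1)^{-1/2}$.

*Step 3: paired units.* Suppose a band contains $m\ge100\Delta$ of the remaining units. These units join the second group. Their compatibility graph has minimum degree at least $0.8m$.

Dirac's (1952) theorem says that a graph on $m\ge3$ vertices with minimum degree at least $m/2$ has a Hamilton cycle. Applying it repeatedly gives $h=\lfloor m/8\rfloor$ edge-disjoint Hamilton cycles. Write $j\sim i$ for adjacency in their union, which is $2h$-regular. Put
$$w_i^1=\frac1{2h}\sum_{j\sim i}\frac{(z_i-z_j)\,\mathbf 1\{d_i^{\mathbf z}=d_j^{\mathbf z}\}}{nq_0q_1P_{ij}} .$$
For compatible units, $(z_i,z_j)$ is independent of $(d_i^{\mathbf z},d_j^{\mathbf z})$, so (2.1) holds. The summands are antisymmetric in $i$ and $j$. Hence these weights sum to zero within each value of the treated degree, for every allocation.

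Expand $\mathbb E(w_i^1)^2$ as a sum over $j,l\sim i$. By (C.2), the ratio
$$\mathbb P(d_i^{\mathbf z}=d_j^{\mathbf z}=d_l^{\mathbf z})/(P_{ij}P_{il})$$
is at most $C\Delta^{1/4}$ when $j$ and $l$ are compatible. It is at most $C\Delta^{3/4}$ for the remaining choices of $l$, of which there are at most $10\Delta+1$ for each $j$. Thus
$$\mathbb E(w_i^1)^2\le Cn^{-2}\big(\Delta^{1/4}+\Delta^{7/4}/m\big).$$
Summing over the units and bands of the second group gives
$$\sum_{\text{second group}}\mathbb E(w_i^1)^2\le Cn^{-2}\Delta^{9/4}\log n. \tag{C.3}$$

This group contributes $\zeta\phi_\beta$ to $b(w^1)$, where $\zeta=\sum_{\text{second group}}(w_i^1z_i-1/n)$ has mean zero. By Cauchy–Schwarz, (C.3) and $\Delta\le\sqrt n/\log n$,
$$\mathbb E\zeta^2\le C\Delta^2\log n\cdot n^{-2}\Delta^{9/4}\log n\le C\Delta^{9/4}/n. \tag{C.4}$$

*Step 4: leftover units.* The third group has fewer than $100\Delta$ units in each band, and so at most $C\Delta^{3/2}/\sqrt{\log\Delta}$ in total. Give them $w_i^1=w_i^0$. By Lemma B.1(i), their contribution $b_3$ to $b(w^1)$ satisfies
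$$\mathbb E|b_3|^2\le\frac{C\tau^2\Delta^{5/2}}{n^2\sqrt{\log\Delta}}. \tag{C.5}$$

*Step 5: calibration.* For large $d$ and $a\in\{0,1\}$, let $T_{a,d}$ be the sum of $w_i^1\mathbf 1\{e_i=(a,d)\}$ over the first group, minus its mean. Then
$$b(w^1)=\sum_{a,d}T_{a,d}\,\phi(a,d)+\zeta\phi_\beta+b_3 ,$$
and Lemma B.1(i) gives $\mathbb ET_{a,d}^2\le Ck\mu_d/n^2$.

Apply Lemma C.1 to the exposure $(a,d)$, the set $I_d$ and the target
$$\zeta_{a,d}=-T_{a,d}-(2a-1)\frac{\mu_d}{M}\,\zeta .$$
Each target is bounded by $Cn$. Let $v$ be the sum of the resulting weights, and put $w=w^1+v$. Then $\mathbb E[v_i\mid e_i]=0$, so $w$ is unbiased.

The targets satisfy
$$\sum_{a,d}\zeta_{a,d}\,\phi(a,d)=-\sum_{a,d}T_{a,d}\,\phi(a,d)-\zeta\phi_\beta .$$
There are at most $2n$ cells, and each misses its target by at most $Cn^{-3}$ in $L^2$. Therefore
$$\mathbb E|b(w)|^2\le2\,\mathbb E|b_3|^2+C\tau^2n^{-4}. \tag{C.6}$$

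Corrections from different cells have disjoint supports for each unit. If there are $K\le k$ large strata, Lemma C.1 gives
$$\mathbb E|v|^2\le C\big(kK/n^2+\mathbb E\zeta^2/M\big). \tag{C.7}$$

By Step 1, (C.1), (C.3), (C.4) and (C.7), we have $\mathbb E|w-w^0|^2\le Cn^{-2}\Delta^{9/4}\log n$. Substituting this bound, (C.5) and (C.6) into (4.1) proves part 1. ∎

### C.3 Proof of Theorem 4.6, part 3

On a regular network, $\pi_{i,d}$ does not depend on $i$. By Hoeffding's inequality, at most $2\sqrt{\Delta\log n}+1$ values of $d$ have $\pi_{i,d}\ge n^{-2}$. This bounds $K$, and it improves (C.1) to
$$n-M\le C(\Delta\log n)^{3/2}.$$

If $\Delta\le cn^{2/3}/\log n$ with $c$ small, every unit has $t_i\le\kappa(n-M)/n\le1/2$. The second and third groups are then empty, so $\zeta=0$ and $b_3=0$.

Step 1 and (C.7) give $\mathbb E|w-w^0|^2\le C(\Delta\log n)^{3/2}/n^2$. Together with (C.6) and (4.1), this proves part 3. ∎

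## Appendix D: Lower Bounds

### D.1 Reduction to linear estimators

**Lemma D.1.** *For a nondegenerate Gaussian prior with mean zero, $V_{\rm all}=V_{\rm lin}$.*

*Proof.* Let $T$ be unbiased with finite integrated variance. For each $\mathbf z$ in the support of the design, project $T(\mathbf z,Y(\mathbf z))$ in $L^2$ onto the linear functions of $\theta$. The residual from regressing $\theta$ on $Y(\mathbf z)$ is independent of $Y(\mathbf z)$. The projection therefore has the form $w(\mathbf z)^\top Y(\mathbf z)$.

Projection is linear and fixes $\bar\beta$, so $\mathbb E[w^\top Y]=\bar\beta$ for almost every $\theta$. By nondegeneracy this holds for every $\theta$. Since projection decreases norms, $\mathrm{IV}(w)\le\mathrm{IV}(T)$. ∎

In the rest of this appendix, all priors are Gaussian and
$$Y_i^\varepsilon(a,d)=m_{i,d}+(a-\tfrac12)\beta_i^\varepsilon ,$$
where the $m_{i,d}$ and $\beta_i^\varepsilon$ are independent, with variances $3\sigma^2/4$ and $\sigma^2$. This prior is nondegenerate and has $s_i^2\equiv\sigma^2$. By Lemma D.1, it suffices to bound (4.1).

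Each network below is a disjoint union of cliques, with isolated units counted as cliques of size one. We write $N_c$ for the number of treated units in clique $c$.

### D.2 Proof of Proposition 4.4

Take $r$ cliques of size $k$, and leave the other units isolated. Give the units of clique $l$ the shared outcome $\sqrt{\lambda_l/k}\,(-1)^du_l$, and give the isolated units none. Then $G=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ under every design, and the shared direct effects are zero.

In clique $l$ we have $(-1)^{d_i^{\mathbf z}}=(-1)^{N_l}(1-2z_i)$. By Jensen's inequality and (2.1),
$$\mathbb E\,b_l(w)^2=\frac{\lambda_l}k\,\mathbb E\Big(\sum_{i\in l}w_i(1-2z_i)\Big)^2\ge\frac{\lambda_l}k\Big(\frac{2k}n\Big)^2 .$$
Sum over $l$ and apply (4.1). ∎

### D.3 Proof of Theorem 4.6, parts 2 and 4

Let the shared outcome at exposure $(a,d)$ be $\tau u_d$, where the $u_d$ are independent standard normal variables. This prior is hierarchical. For unbiased weights $w$, put $\delta=w-w^0$ and $W_d=\sum_iw_i\mathbf 1\{d_i^{\mathbf z}=d\}$. Then (4.1) reads
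$$\mathrm{IV}(w)-V_0=\sigma^2\,\mathbb E|\delta|^2+\tau^2\,\mathbb E\sum_dW_d^2 .$$

For a clique $c$ of size $k_c$, let $\mathcal O_c$ be the event that $|N_c-N_{c'}|\le1$ for some other clique $c'$. Let $X_c=\sum_{i\in c}w_iz_i$.

Outside $\mathcal O_c$, the treated units of $c$ are the only units with treated degree $N_c-1$. Hence $X_c=W_{N_c-1}$, with $W_{-1}=0$. Different cliques use different strata in this way, so
$$\sum_dW_d^2\ge\sum_cX_c^2\,\mathbf 1_{\mathcal O_c^c}.$$

Suppose $\mathbb P(\mathcal O_c)\le p_c\le q/4$. By (2.1), $\mathbb EX_c=k_c/n$. Also $w_i^0z_i=z_i/(nq)$. Writing $\delta_c$ for the restriction of $\delta$ to $c$, Cauchy–Schwarz gives
$$\mathbb E[X_c\mathbf 1_{\mathcal O_c}]\le\frac{k_c}{4n}+\big(p_ck_c\,\mathbb E|\delta_c|^2\big)^{1/2}.$$
So either $\mathbb E|\delta_c|^2\ge k_c/(16p_cn^2)$ or $\mathbb E[X_c\mathbf 1_{\mathcal O_c^c}]\ge k_c/(2n)$. Summing over such cliques,
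$$V_{\rm all}-V_0\ge\frac1{n^2}\sum_c\min\left\{\frac{\sigma^2k_c}{16p_c},\ \frac{\tau^2k_c^2}4\right\}. \tag{D.1}$$

*Part 2.* Take cliques whose sizes form an arithmetic progression filling $[\Delta/2,\Delta]$ with step $\lceil3q^{-1}\sqrt{\Delta\log\Delta}\,\rceil$. For large $\Delta$, their number is between $c\sqrt{\Delta/\log\Delta}$ and $\sqrt\Delta$. They use at most $\Delta^{3/2}\le n$ units. Leave the other units isolated.

By Hoeffding's inequality and a union bound, with probability at least $1-1/\Delta$ each of these cliques has $|N_c-qk_c|\le\sqrt{\Delta\log\Delta}$. On that event their treated counts exceed $2$ and differ from one another by more than $1$. We may therefore take $p_c=1/\Delta$ for each of them. Each contributes at least $c\min(\sigma^2,\tau^2)\Delta^2/n^2$ to (D.1), which proves part 2.

*Part 4.* Take $n/k$ cliques of size $k=\Delta+1$. The atoms of $\mathrm{Bin}(k,q)$ are at most $Ck^{-1/2}$, so a union bound allows $p_c=Cn/k^{3/2}$. This is at most $q/4$ once $\Delta$ exceeds a large multiple of $n^{2/3}$. Then (D.1) gives
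$$V_{\rm all}-V_0\ge\frac{c}{n^2}\min\{\sigma^2k^{3/2},\ \tau^2nk\}\ge c\min(\sigma^2,\tau^2)\frac{\Delta^{3/2}}{n^2}.$$
This proves part 4. ∎
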